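# The Price of Symmetry in Non-I.I.D. Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The order of an i.i.d. sample is statistically useless, so learning theory often considers only symmetric algorithms, which ignore it. Gao, Niu and Zhou (2016) keep this restriction when they study learning from stationary β-mixing sequences. We show that it can cost a polynomial factor, even when the mixing rate is known.

For each $a\in(0,1/2)$ we construct a problem in the general learning setting with bounded loss and i.i.d. minimax excess risk $\Theta(n^{-a})$. Suppose the mixing coefficients are bounded by $m^{-r}$ with $r>a/(1-2a)$. Then an algorithm that uses the time order keeps the rate $n^{-a}$, whereas every symmetric algorithm, randomized or not, has worst-case excess risk $\Omega((n\log n)^{-ar/(a+r)})$. Up to the logarithm, no bounded-loss problem with this i.i.d. rate has a larger gap for randomized algorithms. For $r<1$, the example also disproves the consistency bound in Theorem 9 of Gao et al.

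**Keywords:** Learning theory, β-mixing sequence, symmetric algorithm, minimax lower bound, stability

## 1. Introduction

In the general learning setting, a problem may be learnable although empirical risks do not converge uniformly. For i.i.d. data, learnability is instead characterized by the existence of a stable asymptotic empirical risk minimizer, or AERM (Shalev-Shwartz et al., 2010). Gao et al. (2016) developed a version of this theory for stationary β-mixing sequences. They adopted symmetric algorithms as a simplifying convention.

For i.i.d. data this convention costs a randomized algorithm nothing, because shuffling preserves the law of the sample. For dependent data, shuffling erases information about which examples were observed close together. We ask how far the rates of symmetric algorithms can be improved, and whether they can match those of unrestricted algorithms.

We prove that symmetry can cost the whole mixing time, up to a logarithm. Let $0<a<1/2$ and $\beta(m)=m^{-r}$ with $r>a/(1-2a)$. On our problem, accuracy $\epsilon$ takes $\Theta(\epsilon^{-1/a})$ examples, whether they are independent or are dependent and listed in time order. A symmetric algorithm needs $\epsilon^{-1/a-1/r}$ dependent examples, up to a logarithmic factor, even if it is designed for this β.

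For instance, $a=1/4$ and $r=1$ give the rates $n^{-1/4}$ and $n^{-1/5+o(1)}$. For small $r$ and $a$ just below $r/(2r+1)$, forgetting the order nearly squares the sample complexity.

The mechanism is a failure of validation. In our problem it is easy to produce a short list containing a good hypothesis, and a held-out stretch of time then selects one. But we arrange that a typical unordered sample has two equally likely explanations. They disagree about which examples arrived in bursts, and no hypothesis is good for both.

### 1.1. Related Work

Yu (1994) obtained uniform convergence rates under β-mixing, and Mohri and Rostamizadeh (2008) obtained stability bounds for mixing data. Deb and Mukherjee (2024) showed that classes with uniform bracketing entropy $O(\delta^{-1/a})$, $a<1/2$, retain the uniform convergence rate $n^{-a}$ when $r>a/(1-a)$. For those classes, empirical risk minimization is symmetric and keeps this rate throughout our range of $r$. Our example shows that nothing similar holds in the general learning setting.

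Lower bounds involving a mixing or regeneration time are known for convex optimization (Duchi et al., 2012), least squares (Nagaraj et al., 2020) and risk estimation (Banerjee and Alquier, 2026). They apply to all algorithms, so they do not measure the value of the order. Dorfman and Levy (2022) use consecutive examples to adapt to an unknown mixing time, whereas in our lower bound the mixing rate is known. Larsen et al. (2026) show that adversarially added examples, which break exchangeability, can defeat optimal i.i.d. learners. We know of no earlier polynomial separation between symmetric and unrestricted algorithms in the setting of Gao et al.

Several tools are borrowed. The construction uses the deletion method for graphs of large girth (Erdős, 1959), mod-2 homology covers (as in Arzhantseva et al., 2012), replicated secret sharing (Ito et al., 1987) and hard-core thinning (Matérn, 1960). The general upper bound, included to show sharpness, adapts the resampling argument of Shalev-Shwartz et al. (2010), which also underlies Lemma 25 of Gao et al. Its algorithm is a form of bagging (Breiman, 1996).

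## 2. Preliminaries

### 2.1. Mixing Sequence

**Definition 1** *For a stationary sequence $\mathbf Z=\{Z_i\}_{i\in\mathbb Z}$, let $\beta_{\mathbf Z}(m)$ be the total variation distance between the joint law of $((Z_i)_{i\le0},(Z_i)_{i\ge m})$ and the product of its two marginals. An envelope is a non-increasing sequence $\beta(m)\in[0,1]$ tending to zero. It is algebraic of order $r>0$ if $\beta(m)=\beta_0m^{-r}$ with $0<\beta_0\le1$.*

For real $x>0$ we write $\beta(x)=\beta(\lceil x\rceil)$. The zero envelope describes i.i.d. sequences. We use the standard sequential form of Berbee's coupling lemma.

**Lemma 2** *(Berbee, 1979) Let $\mathbf Z$ be stationary on a standard Borel space, with marginal $P$. Let $i_0<i_1<\dots<i_k$ have consecutive gaps at least $m$. On an extended probability space there are i.i.d. $Z_1^*,\dots,Z_k^*\sim P$, independent of $(Z_i)_{i\le i_0}$, such that $\Pr[Z_j^*\ne Z_{i_j}]\le\beta_{\mathbf Z}(m)$ for each $j$.*

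### 2.2. Learning Setting

A problem consists of a standard Borel instance space $\mathcal Z$, a hypothesis space $\mathcal H$ and a loss $l:\mathcal H\times\mathcal Z\to[-1,1]$. We make the usual measurability assumptions; in our example both spaces are countable. Write
$$R_P(h)=E_{z\sim P}[l(h,z)],\qquad R_P^*=\inf_hR_P(h),\qquad \mathrm{ex}_P(h)=R_P(h)-R_P^*.$$

A possibly randomized algorithm $\mathscr A$ maps the sample $S=(Z_1,\dots,Z_n)$ to $\mathscr A_S\in\mathcal H$. Its consistency rate is
$$\epsilon_{\rm con}(\mathscr A,n,\beta)=\sup_{\mathbf Z:\ \beta_{\mathbf Z}\le\beta}E[\mathrm{ex}_P(\mathscr A_S)],$$
where $P$ is the marginal of $\mathbf Z$. This is the quantity in Definition 6 of Gao et al.

**Definition 3** *An algorithm is symmetric if permuting the sample does not change the law of its output.*

The positive constants $c,C,n_0$ may change from line to line. They depend only on $a$, and on $r,\beta_0,\Lambda$ in statements involving these parameters. Logarithms are natural.

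## 3. Symmetric versus Unrestricted Algorithms

### 3.1. Resampling

Suppose that $\epsilon_{\rm con}(\mathscr A,k,0)\le\Lambda k^{-a}$ for all $k\ge1$. Let $\mathscr B^k$ draw $k$ indices from $[n]=\{1,\dots,n\}$ uniformly with replacement and run $\mathscr A$ on the corresponding examples. This algorithm is symmetric.

Put $\Phi(S)=\inf_h\sum_il(h,Z_i)$. The resample is i.i.d. from the empirical distribution, so for every $S$,
$$E\Big[\sum_{i=1}^n l(\mathscr B^k_S,Z_i)\,\Big|\,S\Big]\le\Phi(S)+\Lambda nk^{-a}.\tag{1}$$

### 3.2. Main Results

Fix $a\in(0,1/2)$, and let $\Pi_a$ be the problem in Example 1 (Section 5.1). It does not depend on the sample size or the envelope. When the order is available, sufficiently fast algebraic mixing does not change its rate.

**Theorem 4** *On $\Pi_a$, every algorithm satisfies $\epsilon_{\rm con}(\mathscr A,n,0)\ge cn^{-a}$. There is one deterministic algorithm satisfying*
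$$\epsilon_{\rm con}(\mathscr A,n,\beta)\le Cn^{-a}$$
*for the zero envelope and for every algebraic envelope of order $r>a/(1-2a)$.*

Our main result is the following lower bound.

**Theorem 5** *On $\Pi_a$, for every envelope $\beta$, every $n\ge n_0$, every real $m\in[1,n]$ and every symmetric algorithm $\mathscr A$,*
$$\epsilon_{\rm con}(\mathscr A,n,\beta)\ge c\min\{(m/n)^a,\ \beta(Cm\log n)\}.$$
*The algorithm may be randomized and may depend on $\beta$ and $n$.*

Resampling gives a corresponding upper bound for all problems.

**Theorem 6** *Suppose a problem has an algorithm with i.i.d. rate at most $\Lambda k^{-a}$ for all $k$. For every envelope $\beta$ and integer $1\le m\le n/4$, the choice $k=\lfloor n/(4m)\rfloor$ gives*
$$\epsilon_{\rm con}(\mathscr B^k,n,\beta)\le C\big[(m/n)^a+\beta(m)\big].$$

Take $m=(n^a/\log^rn)^{1/(a+r)}$ in Theorem 5 and $m=\lceil n^{a/(a+r)}\rceil$ in Theorem 6.

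**Corollary 7** *On $\Pi_a$, for every algebraic envelope of order $r>0$ and all $n\ge n_0$,*
$$c(n\log n)^{-\frac{ar}{a+r}}\le\inf_{\mathscr A\text{ symmetric}}\epsilon_{\rm con}(\mathscr A,n,\beta)\le Cn^{-\frac{ar}{a+r}}.$$
*If $r>a/(1-2a)$, the infimum over all algorithms is $\Theta(n^{-a})$.*

Consider any problem with i.i.d. minimax rate $\Theta(n^{-a})$. Its unrestricted rate under β is at least $cn^{-a}$, and Theorem 6 bounds its symmetric rate. Thus, for $r>a/(1-2a)$, the gap on $\Pi_a$ is the largest possible up to the logarithm. Theorem 6 also shows that under exponential mixing such problems lose at most a power of $\log n$.

## 4. Consequence for Average Stability

Theorem 9 of Gao et al. asserts that an AERM with rate $\epsilon_{\rm erm}(n)$ and average stability $\zeta(n)$ has expected excess risk at most $\epsilon_{\rm erm}(n)+\zeta(n)$ on any stationary β-mixing sequence. Here $\epsilon_{\rm erm}$ bounds the expected empirical excess risk. Average stability follows from uniform stability, which bounds the change in loss at every test point when one example is replaced.

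The asserted bound contains no mixing term, and it fails even for uniformly stable algorithms.

**Corollary 8** *There is a problem with a deterministic symmetric algorithm that is uniformly stable, and is an AERM on every sample, both at rate $O(n^{-a/(1+a)})$. Under every algebraic envelope of order $r<1$, its consistency rate is polynomially slower than $n^{-a/(1+a)}$.*

**Proof:** Add to $\Pi_a$ all finite mixtures of hypotheses, with averaged losses. This does not change any optimal risk. Build $\mathscr B^k$ from the algorithm of Theorem 4, with $k=\lceil n^{1/(1+a)}\rceil$, and output the law of $\mathscr B_S^k$ as a mixture.

By (1), the empirical excess risk is $O(k^{-a})$. A given index is drawn with probability at most $k/n$, so the uniform stability is at most $2k/n$. The mixture has the same expected risk as $\mathscr B^k$, so Corollary 7 applies. Finally, $ar/(a+r)<a/(1+a)$ for $r<1$. ■

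The step that fails in the earlier proof is its Eq. (9). Replacing an example by an independent copy need not preserve the law of a dependent sample. Corollary 8 concerns rates: the problem itself remains learnable.

## 5. Detailed Proofs and Example

We begin with two consequences of coupling. The empirical measure of a block $B$ is denoted by $\hat P_B$.

**Lemma 9** *Let $\beta_{\mathbf Z}\le\beta$, and let $B$ be a block of consecutive examples. Let $\mathcal F$ be a countable class of $[-1,1]$-valued functions, determined by observations at least $m$ steps before $B$. Suppose that each possible $\mathcal F$ has expected uniform deviation at most $\sqrt{\Delta/k}$ on $k$ i.i.d. examples from $P$, for all $k$. Then*
$$E\sup_{f\in\mathcal F}|\hat P_Bf-Pf|\le\sqrt{\Delta m/|B|}+2\beta(m).$$

**Proof:** Split $B$ into residue classes modulo $m$, of sizes $k_1,\dots,k_m$. By Lemma 2, class $j$ contributes at most $\sqrt{\Delta k_j}+2k_j\beta(m)$ to the expected unnormalized deviation. Sum over $j$ and use Cauchy–Schwarz. ■

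**Lemma 10** *Under the hypothesis of Theorem 6, let $\beta_{\mathbf Z}\le\beta$. For every fixed $I\subseteq[n]$ and integer $1\le m\le n$, the subsample $S_I$ satisfies*
$$E[\Phi(S_I)]\ge|I|R_P^*-Cn\big[(m/n)^a+\beta(m)\big].$$

**Proof:** First consider i.i.d. samples. Let $\Gamma_j$ be the supremum of $|S|R_P^*-E\Phi(S)$ over all $P$ and all sample sizes $|S|\le j$. Then $\Gamma_1\le2$.

Apply (1) to $j\ge2$ examples with $k=\lfloor j/2\rfloor$, and condition on the set $J$ of drawn indices. Each example outside $J$ is independent of the output, so its expected loss is at least $R_P^*$. The examples in $J$ have total loss at least $\Phi(S_J)$, whose expectation is at least $|J|R_P^*-\Gamma_k$. It follows that $\Gamma_j\le\Gamma_{\lfloor j/2\rfloor}+Cj^{1-a}$, and hence $\Gamma_j\le Cj^{1-a}$.

For a mixing sample, split $I$ into residue classes modulo $m$. The function $\Phi$ is superadditive under concatenation, and replacing one example changes it by at most 2. Lemma 2 therefore bounds $|I|R_P^*-E\Phi(S_I)$ by $m\Gamma_{\lceil n/m\rceil}+2n\beta(m)$. ■

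### 5.1. Example

For a power of two $N$, set
$$K=N^2,\qquad g=\left\lceil\frac{\log(64N^3)}{\log(8/7)}\right\rceil,\qquad \varepsilon=N^{-a}.$$
Then $22\log N\le g\le C\log N$. We consider only $N\ge N_0$, where the power of two $N_0$ is large enough that $g\le N$ and $\varepsilon\le1/4$. We call such an $N$ a *scale*.

Let $\Omega$ be a set of $N+Kg$ *coordinates*. A *frame* consists of a *core* $F\subset\Omega$ of size $N$ and a partition of $\Omega\setminus F$ into $K$ *groups* of size $g$. A *trace* of the frame is the union of its core and $d$ of its groups, where $0\le d\le N/g$. A trace $T$ has at most $2N$ elements, and its size determines $d=d(T)$.

The next lemma provides a code with two properties. An approximately known codeword can be corrected from a single example. Yet a typical trace is consistent with two codewords that disagree everywhere else.

**Lemma 11** *At every scale there are finite sets $\mathcal U,\mathcal Y$, and for each $u\in\mathcal U$ a frame and a codeword $c_u:\Omega\to\mathcal Y$, with the following properties.*

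*(a) There is a map $\rho:\mathcal U\times(\Omega\times\mathcal Y)\to\mathcal U$ such that, whenever $c_u$ and $c_{u^*}$ agree on at least $N/4$ coordinates, some function $\mathrm{rk}:\Omega\to\{0,1,\dots\}$ satisfies*
$$c_{\rho(u,(\omega,c_{u^*}(\omega)))}(\omega')=c_{u^*}(\omega')\qquad\text{whenever }\mathrm{rk}(\omega')\le\mathrm{rk}(\omega).$$

*(b) For each $d\le N/g$, consider all pairs $(u,T)$ in which $T$ is a trace of the frame of $u$ and $d(T)=d$. At least $98\%$ of them can be matched into disjoint twins $(u,T),(u',T)$ such that $c_u$ and $c_{u'}$ agree exactly on $T$.*

**Proof:** *Step 1: a random graph.* Take $M$ copies of every frame as vertices, with $M$ even. Independently for each possible trace $T$, choose a uniform perfect matching of the vertices having $T$ as a trace, and label its edges by $T$. Every vertex then has one edge for each of its traces. Parallel edges count as cycles of length two.

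Call a path *thick* if its edge labels have at least $N/4$ common elements. Call a vertex *bad* if it lies on a cycle of length at most $2L$ or starts a thick path with $L$ edges. We show that each vertex is bad with probability at most $1/100$, for suitable $L$ and $M$.

Reveal one at a time all edges at vertices within distance $L$ of a given vertex. The number of steps is bounded independently of $M$. As $M\to\infty$, the revealed graph therefore converges in total variation to a random tree. In this tree, the vertex reached through an edge labelled $T$ has an independent uniform frame among those having trace $T$.

Fix $V\subset\Omega$ of size $N/4$, and suppose we enter a vertex of the tree through $T\supseteq V$. Its $d(T)$ groups inside $T$ are uniformly random disjoint $g$-subsets of $T$. Since $|V|\ge|T|/8$, any specified $i$ of them all miss $V$ with probability at most $\theta^i$, where
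$$\theta=(7/8)^g\le1/(64N^3).$$

Every other trace $T'$ of this vertex arises from $T$ by removing $i$ groups and adding $j$ groups, with $(i,j)\ne(0,0)$. It contains $V$ only if the removed groups miss $V$. The expected number of such traces is at most $(N\theta)^iK^j$. Give each trace the weight $\psi(T)=(8K)^{-d(T)}$. Then
$$E\sum_{T'\ne T,\ T'\supseteq V}\frac{\psi(T')}{\psi(T)}\le\sum_{(i,j)\ne(0,0)}(8KN\theta)^i8^{-j}\le\Big(\frac87\Big)^2-1<\frac12.$$

The weights lie in $[(8K)^{-N},1]$, and there are at most $2^K$ choices of first edge. Iterating and summing over $V$, the expected number of thick paths with $L$ edges from the root is at most
$$2^{|\Omega|}\,2^K(8K)^N\,2^{1-L}.$$
Choose $L$ to make this at most $1/200$. Then choose $M$ to make the error of the tree approximation at most $1/200$.

Fix an outcome with at most $1\%$ bad vertices, and delete them. The remaining graph $(\mathcal V,\mathcal E)$ has girth greater than $2L$ and has no thick path with $L$ edges.

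*Step 2: the code.* Let $\mathcal U=\mathcal V\times\mathbb F_2^{\mathcal E}$, and give $u=(v,x)$ the frame of $v$. Let $\partial x\in\mathbb F_2^{\mathcal V}$ record the degrees modulo two in the edge set $x$. Write $T_e$ for the label of $e$, and define
$$c_{(v,x)}(\omega)=\big(\partial x+1_v,\ (x_e)_{e:\ \omega\notin T_e}\big).$$
Let $\mathcal Y$ be the set of all these values.

*Crossing* an edge $e=vv'$ changes $(v,x)$ to $(v',x+1_e)$. This preserves the first component of the codeword. It changes the second component exactly at the coordinates outside $T_e$.

Crossing the edge labelled $T$ therefore defines twins. For fixed $d$, every vertex had $\binom Kd$ edges with $d(T)=d$ before deletion. Hence at most a fraction $1/99$ of the pairs $(v,T)$ with surviving $v$ have lost their partner. This proves (b).

*Step 3: correction.* Let $u=(v,x)$ and $z=(\omega,y)$. Let $X$ be the set of edges at which the second component of $y$ differs from that of $c_u(\omega)$. Among paths from $v$ that contain $X$ and have at most $L$ edges, take a shortest one. Define $\rho(u,z)$ by crossing its edges, starting from $u$. If $y$ has the wrong format or there is no such path, put $\rho(u,z)=u$.

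Suppose $c_u$ and $c_{u^*}$ agree on at least $N/4$ coordinates, where $u^*=(v^*,x^*)$. Then $\partial(x+x^*)=1_v+1_{v^*}$, and the label of every edge in $x+x^*$ contains the agreement set. This edge set has no cycle, since a cycle would contain a thick path with $L$ edges. A forest with this boundary is a single path $e_1,\dots,e_k$ from $v$ to $v^*$, possibly empty. Moreover $k<L$, again by thickness.

Let $\mathrm{rk}(\omega)$ be the largest $j$ with $\omega\notin T_{e_j}$, or zero if there is none. Take $z=(\omega,c_{u^*}(\omega))$ and $j=\mathrm{rk}(\omega)$. Then $X\subseteq\{e_1,\dots,e_j\}$, and $e_j\in X$ if $j>0$. By the girth bound, every path from $v$ of length at most $L$ that contains $e_j$ begins with $e_1,\dots,e_j$. Thus $\rho$ crosses exactly these edges.

Crossing the remaining edges leads to $u^*$ and changes no coordinate of rank at most $j$. This proves (a). ■

**Example 1 (the problem $\Pi_a$)** *At each scale $N$, take the code of Lemma 11 and let $\mathcal Z_N=\Omega\times\mathcal Y$. The instance space is the disjoint union of all the $\mathcal Z_N$ and a blank symbol $\bot$. Each scale has two kinds of hypotheses, both with loss zero outside $\mathcal Z_N$.*

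- *For $V\subset\Omega$ with $|V|\le N/4$, the set hypothesis $h_V$ has loss $-2\varepsilon$ on $V\times\mathcal Y$ and zero elsewhere.*
- *For $u\in\mathcal U$, the code hypothesis $h_u$ has loss $-\varepsilon$ on the graph $G_u=\{(\omega,c_u(\omega)):\omega\in\Omega\}$ and loss $1$ on $\mathcal Z_N\setminus G_u$.*

The set hypotheses ensure that a code hypothesis is needed only when the distribution is spread over many coordinates. That is the situation in which Lemma 11(a) can be used.

### 5.2. Proof of Theorem 4

*Lower bound.* Take the smallest scale $N\ge16n$. Choose a uniformly random $V^*\subset\Omega$ of size $N/4$, and let $P$ be uniform on $V^*\times\{y\}$ for a fixed $y$. Then $R_P^*=-2\varepsilon$.

Given the sample, the unseen part of $V^*$ is uniform among the unseen coordinates. Every $V$ of size at most $N/4$ therefore satisfies
$$E\big[|V\cap V^*|\ \big|\ S\big]\le n+\frac{(N/4)^2}{|\Omega|-n}\le n+1\le N/8.$$
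So $h_V$ has conditional expected risk at least $-\varepsilon$. All other hypotheses have risk at least $-\varepsilon$ too. The expected excess risk is thus at least $\varepsilon\ge cn^{-a}$.

*Algorithm.* We may assume that $n$ is large. Form five consecutive blocks of $\lfloor n/5\rfloor$ examples, and call the first, third and fifth $B_1,B_2,B_3$. Break all ties by a fixed rule.

1. At each scale $N$, choose $\hat V_N$ of size at most $N/4$ maximizing $\hat P_{B_1}(V\times\mathcal Y)$, with $\hat V_N=\emptyset$ if $B_1$ misses $\mathcal Z_N$. Choose $\hat u_N$ maximizing $\hat P_{B_1}(G_u)$.
2. Form a list containing the zero-loss hypothesis $h_\emptyset$, all $h_{\hat V_N}$ with $\hat V_N\ne\emptyset$, and all $h_{\rho(\hat u_N,z)}$ with $z\in B_2\cap\mathcal Z_N$.
3. Output the member of the list with least empirical risk on $B_3$.

The list has at most $2n+1$ members.

*Quality of the list.* Fix a comparator $h^*$ of scale $N$. We show that the best risk on the list is at most $R_P(h^*)+Cn^{-a}$ in expectation. If $N>n$, then $h_\emptyset$ suffices, so assume $N\le n$.

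Let $\gamma_1$ be the largest deviation $|\hat P_{B_1}-P|$ over the sets $V\times\mathcal Y$ with $|V|\le N/4$, the set $\mathcal Z_N$, and, if $h^*=h_{u^*}$ is a code hypothesis, the set $G_{u^*}$.

If some set hypothesis of scale $N$ is at least as good as $h^*$, then $R_P(h_{\hat V_N})\le R_P(h^*)+4\varepsilon\gamma_1$.

Otherwise $h^*=h_{u^*}$ beats all these set hypotheses. Put $p=P(\mathcal Z_N)$ and $q=P(G_{u^*})$. Since $R_P(h^*)=-\varepsilon q+(p-q)$, we have
$$p-q<\varepsilon q,\qquad P(V\times\mathcal Y)<q/2\quad\text{for all }|V|\le N/4.\tag{2}$$
The choice of $\hat u_N$ gives
$$\hat P_{B_1}(G_{\hat u_N}\cap G_{u^*})\ge2\hat P_{B_1}(G_{u^*})-\hat P_{B_1}(\mathcal Z_N)\ge3q/4-3\gamma_1.$$
If the two codewords agree on fewer than $N/4$ coordinates, (2) bounds the left side by $q/2+\gamma_1$. Then $q\le16\gamma_1$, and $R_P(h_\emptyset)\le R_P(h^*)+16\varepsilon\gamma_1$.

In the remaining case, Lemma 11(a) supplies a rank function determined by $B_1$. Define the nested sets
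$$A_j=\{(\omega,c_{u^*}(\omega)):\mathrm{rk}(\omega)>j\},\qquad j\ge-1,$$
and let $\gamma_2=\sup_j|\hat P_{B_2}(A_j)-P(A_j)|$. In the earlier cases put $\gamma_2=0$.

If $B_2$ misses $G_{u^*}$, then $q\le\gamma_2$, and $R_P(h_\emptyset)\le R_P(h^*)+\gamma_2$. Otherwise take $z\in B_2\cap G_{u^*}$ of largest rank $j$. The loss of $h_{\rho(\hat u_N,z)}$ can exceed that of $h^*$ only on $A_j$, because $h^*$ already has the maximal loss on $\mathcal Z_N\setminus G_{u^*}$. Since $B_2$ misses $A_j$, we have $P(A_j)\le\gamma_2$.

In every case, the list contains a hypothesis of risk at most
$$R_P(h^*)+16\varepsilon\gamma_1+2\gamma_2.\tag{3}$$

*Deviations.* For $k$ i.i.d. examples, the vector of coordinate frequencies has expected squared Euclidean error at most $1/k$. By Cauchy–Schwarz, Lemma 9 applies to $\gamma_1$ with $\Delta=CN$. It applies to $\gamma_2$ with $\Delta=C$, since an empirical distribution function has expected uniform error $O(k^{-1/2})$ (Dvoretzky et al., 1956). By Hoeffding's inequality, it applies with $\Delta=C\log n$ to the largest validation error $\gamma_3$ on the list.

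Put $\kappa=r/(2r+1)$. Our assumption on $r$ says that $\kappa>a$. Use $m=\lceil(n/N)^{1/(2r+1)}\rceil$ for $\gamma_1$, and $m=\lceil n^{1/(2r+1)}\rceil$ for $\gamma_2$ and $\gamma_3$. For large $n$, the latter is smaller than the gaps between the blocks. We obtain
$$\varepsilon E\gamma_1\le CN^{-a}(N/n)^\kappa\le Cn^{-a},\qquad E[\gamma_2+\gamma_3]\le Cn^{-\kappa}\sqrt{\log n}\le Cn^{-a}.$$
Validation adds at most $2\gamma_3$ to (3). Taking the infimum over $h^*$ proves the bound for algebraic envelopes. Every envelope admits i.i.d. sequences, so the bound for the zero envelope follows. ■

### 5.3. Proof of Theorem 5

Let $N$ be the largest power of two not exceeding $\max\{n/m,N_0\}$. Set
$$\lambda=gn/N,\qquad \mu=\lceil4\lambda\rceil,\qquad w=c_0\beta(\mu),$$
where $c_0>0$ is a small absolute constant. Then $\varepsilon\ge c(m/n)^a$ and $\mu\le Cm\log n$. Also $\lambda\ge22\log n$, since $N\le n$ and $(\log x)/x$ decreases for $x\ge e$.

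It suffices to prove a lower bound of $c\min\{\varepsilon,w\}$, and we may assume $w>0$.

*Step 1: the sequence.* Fix $u\in\mathcal U$. Let $(t_i)_{i\in\mathbb Z}$ be observation times with $t_0=0$ and independent exponential gaps of mean one. Independently, place *starts* on the real line according to a Poisson process of rate $w/\lambda$. Mark each start with an independent uniform group from the frame of $u$.

A start $s$ opens a *burst* $[s,s+\lambda)$ if there is no other start in $[s-\lambda,s)$. Bursts are disjoint. At time $t_i$, toss a fair coin.

- On heads, choose $\omega$ uniformly from the core.
- On tails during a burst, choose $\omega$ uniformly from the group marking that burst.
- On tails outside all bursts, put $Z_i^\circ=\bot$.

In the first two cases, put $Z_i^\circ=(\omega,c_u(\omega))$.

Define $Z_i$ by the same rule, using the same randomness, after erasing the starts outside $(t_{i-\mu},t_i]$. The two rules agree if $t_i-t_{i-\mu}\ge2\lambda$. A Chernoff bound gives
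$$\Pr[t_i-t_{i-\mu}<2\lambda]\le e^{-\mu/6}\le n^{-14}.\tag{4}$$

*Step 2: its mixing coefficients.* Let $\xi_i$ record the gap $t_i-t_{i-1}$, the marked starts in that gap measured from $t_{i-1}$, and the random choices made at time $t_i$. The $\xi_i$ are i.i.d., and $Z_i$ is a fixed function of $\xi_{i-\mu+1},\dots,\xi_i$. So $\mathbf Z$ is stationary, and $\beta_{\mathbf Z}(j)=0$ for $j\ge\mu$.

Now recompute $(Z_i)_{i\ge1}$ after erasing all starts at nonpositive times. The result is independent of $(Z_i)_{i\le0}$. It equals the original future unless $(t_{-\mu},0]$ contains a start, which has probability at most $\mu w/\lambda\le5w$. Thus, for $j<\mu$,
$$\beta_{\mathbf Z}(j)\le\beta_{\mathbf Z}(1)\le10w\le\beta(\mu)\le\beta(j).$$
The sequence obeys the envelope.

*Step 3: twins need different hypotheses.* The marginal $P_u$ is supported on $G_u\cup\{\bot\}$. It gives mass $1/(2N)$ to each core coordinate and spreads a mass $w'$ uniformly over the other $Kg$ coordinates. The number $w'$ does not depend on $u$, and
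$$w/4\le\tfrac12we^{-2w}(1-n^{-14})\le w'\le w/2.$$
For the lower bound, use (4) and the event that $(-2\lambda,0]$ contains exactly one start, which lies in $(-\lambda,0]$.

We have $R_{P_u}(h_u)\le-\varepsilon/2$. No coordinate has mass above $1/(2N)$, so every set hypothesis has risk at least $-\varepsilon/4$. Hypotheses of other scales have risk zero. All of these have excess risk at least $\varepsilon/4$.

Let $(u,T),(u',T)$ be twins, and let $h$ be a code hypothesis of scale $N$. At every coordinate outside $T$, its codeword differs from $c_u$ or from $c_{u'}$. Hence
$$\mathrm{ex}_{P_u}(h)+\mathrm{ex}_{P_{u'}}(h)\ge w'\,\frac{|\Omega\setminus T|}{Kg}\ge\frac w8.$$

Say that $h$ *fails for* $u$ if $\mathrm{ex}_{P_u}(h)\ge\eta$, where $\eta=\min\{\varepsilon/4,w/16\}$. We have shown that every hypothesis fails for at least one of any two twins.

*Step 4: the unordered sample.* Choose $u$ uniformly from $\mathcal U$. Put $D=t_{n+1}$, let $d$ be the number of bursts opened in $(0,D)$, and put $\sigma=dg/(2N)$. Then $E\sigma\le w$ and $E(D-n)^2=n+2$.

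Call the outcome *regular* if all of the following hold:

- there is no start in $[-\lambda,0]\cup[D-\lambda,D]$;
- $|D-n|\le20\sqrt n$;
- $\sigma\le100w$;
- the $d$ bursts have distinct marks.

The first three conditions fail with probabilities at most $2w$, $0.01$ and $0.01$. For small $c_0$, the third implies $\sigma\le1/4$ and $d\le N/g$. Given such a $d$, the fourth fails with probability at most $d^2/(2K)\le0.01$. So the outcome is regular with probability at least $0.9$.

On a regular outcome, the core and the $d$ marks form a trace $T$. Conditional on regularity and on $d$, the pair $(u,T)$ is uniform among the pairs in Lemma 11(b).

Condition further on $u$, $D$ and all marked starts. The times $t_1,\dots,t_n$ are the order statistics of $n$ independent uniform points of $(0,D)$. A uniform permutation of $(Z_1^\circ,\dots,Z_n^\circ)$ is therefore exactly i.i.d. Its marginal $Q$ gives mass $1/(2N)$ to each labelled core coordinate, mass
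$$\frac{\lambda}{2gD}=\frac nD\cdot\frac1{2N}$$
to each other labelled coordinate of $T$, and the remaining mass to $\bot$.

Let $Q_{u,T}$ give mass $1/(2N)$ to each $(\omega,c_u(\omega))$ with $\omega\in T$, and the rest to $\bot$. For large $n$, regularity gives
$$\chi^2(Q\,\|\,Q_{u,T})=\Big(\frac nD-1\Big)^2\Big(\sigma+\frac{\sigma^2}{1/2-\sigma}\Big)\le\frac{3200\,\sigma}{n}.$$
Relative entropy is at most $\chi^2$ and is additive over products. By Pinsker's inequality, $Q^n$ and $Q_{u,T}^n$ are within total variation distance $0.01$ once $c_0$ is small enough.

*Step 5: the lower bound.* Twins satisfy $Q_{u,T}=Q_{u',T}$. Suppose $(u,T)$ is uniform for a given $d$, and an algorithm receives a sample from $Q_{u,T}^n$. By Lemma 11(b) and Step 3, its output fails for $u$ with probability at least $0.49$.

A symmetric algorithm has the same output law on a sample and on a uniform permutation of it. By Step 4 and (4), its output on $(Z_1,\dots,Z_n)$ fails with probability at least
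$$0.9\,(0.49-0.01)-n^{-13}\ge1/3.$$
Hence some $u$ gives expected excess risk at least $\eta/3$. ■

### 5.4. Proof of Theorem 6

Write $h=\mathscr B^k_S$, and condition on the drawn indices. Let $I\subseteq[n]$ consist of the indices at distance less than $m$ from a drawn index. Then $|I|\le2mk\le n/2$.

For $i\notin I$, the hypothesis $h$ depends on the data only through $X=(Z_j)_{j\le i-m}$ and $Y=(Z_j)_{j\ge i+m}$. The law of $(X,Z_i,Y)$ is within total variation distance $2\beta(m)$ of the product of its three marginals. The law of $(X,Y)$ is within $\beta(m)$ of the product of its two marginals. So replacing $Z_i$ by an independent copy changes the joint law by at most $3\beta(m)$, and
$$E[l(h,Z_i)]\ge E[R_P(h)]-6\beta(m).$$

The total loss on $I$ is at least $\Phi(S_I)$, to which Lemma 10 applies. Summing and averaging over the drawn indices gives
$$E\sum_{i=1}^n l(h,Z_i)\ge nR_P^*+E\big[(n-|I|)\,\mathrm{ex}_P(h)\big]-Cn\big[(m/n)^a+\beta(m)\big].$$

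By (1) and $E\Phi(S)\le nR_P^*$, the left side is at most $nR_P^*+\Lambda nk^{-a}$. The theorem follows because $\mathrm{ex}_P(h)\ge0$, $n-|I|\ge n/2$ and $k\ge n/(8m)$. ■

## 6. Conclusion

Symmetry is a real restriction for learning from β-mixing data. For $0<a<1/2$ and algebraic mixing of known order $r>a/(1-2a)$, there is a problem whose optimal rate exponent drops from $a$ to $ar/(a+r)$ when the order is forgotten. With randomization allowed, no bounded-loss problem with the same i.i.d. rate has a larger drop.

The problem is built for this purpose and uses very large label sets. We have not determined whether a similar gap occurs in a standard family such as stochastic convex optimization, what the largest gap is for $r\le a/(1-2a)$, or whether the logarithmic gap in Corollary 7 can be closed.
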